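\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sL}{\mathsf L}
\newcommand{\sS}{\mathsf S}
\newcommand{\ii}{\mathrm i}
\def\>{\rangle}
\def\<{\langle}

\begin{document}

\title{The linear programming threshold for amplitude damping codes is $\frac12-\frac1\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
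While codes tailored to amplitude damping can be shorter than codes for arbitrary errors, little is known about how short they can be. Ouyang and Lai proposed to bound them with linear programs on channel-dependent $A$-type and $B$-type weight enumerators. Here we determine the asymptotic fraction of damping errors at which this method starts to exclude codes. We prove that if $n$ qubits protect a space of dimension $M\ge2$ against damping of strength $\gamma\to0$ with infidelity $o(\gamma^t)$, then $t\le(\frac12-\frac1\pi)(n-\log_2M)+o(n)$ as $n\to\infty$. The code may be degenerate, nonadditive and dependent on $\gamma$. The constant $\frac12-\frac1\pi\approx0.1817$ lies below the quantum Gilbert-Varshamov distance, so no bound on the ordinary distance implies this result. Conversely, at every smaller error fraction and every large length, the program is feasible with exponentially large $M$, even when the enumerator inequalities are imposed for all operators. The constant is therefore optimal for programs built on these two enumerators. This optimality statement does not cover shadow inequalities, and does not assert that codes attain the constant.
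\end{abstract}

\section{Introduction}

A basic question about any noise model is how many errors a code of a given length can correct. For classical codes, the main source of upper bounds is Delsarte's linear program \cite{Del73}, which combines the MacWilliams identity with the nonnegativity of weight enumerators. The asymptotic bounds that McEliece, Rodemich, Rumsey and Welch drew from it \cite{MRRW77} were improved only recently \cite{OAI26,AG26}. Salmon then showed that the binary program reaches rate one half exactly at relative distance
\begin{align}
\tau_*=\frac12-\frac1\pi=0.18169\ldots,
\end{align}
and that the same constant governs sign uncertainty on the binary cube \cite{Sal26}.

Shor and Laflamme carried the method over to quantum codes with their $A$-type and $B$-type enumerators \cite{SL97}. Rains added shadow enumerators and showed that a code on $n$ qubits has distance at most $n/3+O(1)$ \cite{Rai99}. Asymptotic rate bounds were obtained by Ashikhmin and Litsyn \cite{AL99} and improved by Zhang and Chen \cite{ZC26}. In the other direction, the quantum Gilbert-Varshamov bound gives codes of relative distance $0.1892\ldots$ \cite{CRSS97}.

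Distance describes amplitude damping (AD) poorly. Four qubits suffice to correct one AD error \cite{LNCY97}, and there are many longer codes adapted to this channel \cite{SSSZ11,DGJZ10,JGZ16}. Converse results are scarcer. A code that corrects $t$ AD errors has distance at least $t+1$, and the only bounds on $t/n$ for general codes that we know of pass through this fact. That route can never give a constant below $0.1892$. To obtain bounds that depend on the channel, Ouyang and Lai \cite{OL20,OL21} defined $A$-type and $B$-type enumerators for arbitrary Kraus operators. In place of a MacWilliams identity, they tied the two together through an auxiliary enumerator with $16^n$ entries, and they studied the resulting program for AD errors numerically on three and four qubits. What such programs can prove about long codes was left open.

In this paper we find the threshold of this method. We take the auxiliary enumerator as the variable, impose $0\le A\le B$ for every operator, and impose equality for the operators that an AD code has to detect. Our first result, Theorem~\ref{thm:upper}, is that feasibility with dimension $M\ge2$ forces
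\begin{align}
t\le\tau_*(n-\log_2M)+o(n).\label{eq:main}
\end{align}
Hence even one logical qubit needs $(5.50\ldots-o(1))\,t$ physical qubits to withstand $t$ AD errors. Our second result, Theorem~\ref{thm:lower}, is that for each $\tau<\tau_*$ and large $n$ the program is feasible at $t\le\tau n$, for all $M\ge2$ up to an exponential in $n$. To lower the constant, one therefore needs constraints of another kind, such as shadow inequalities.

The constant agrees with Salmon's because, to leading order in the damping strength, a $Z$ error counts as two $X$ or $Y$ errors \cite{Got97,JGZ16}. This weighting turns the Pauli operators into a binary cube of dimension $2n$. Two obstacles separate this observation from \eqref{eq:main}. First, a code that corrects $t$ AD errors need not detect the Pauli operators of weight $2t$ in this cube. For example, $X\otimes X\otimes I\otimes I$ is a logical operator of the four-qubit code. We deal with this by resolving the MacWilliams identity according to excitation number, and by filtering the code with a polynomial in that number. Second, the code may be degenerate and have dimension two, in which case a bound on the rate says nothing. We deal with this using a nonnegative self-dual test function built from a chain of Majorana fermions. The ground-state energy per bond of that chain has magnitude $2/\pi=1-2\tau_*$. For the feasibility result, the analytic tool is Salmon's half-disk argument.

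The rest of the paper proceeds as follows. Sec.~\ref{sec:prelims} fixes notation and derives the conditions that AD codes satisfy. Sec.~\ref{sec:program} states the program. Sec.~\ref{sec:macwilliams} gives the MacWilliams identities and the filter, and Sec.~\ref{sec:test} constructs the test functions. The two main theorems are proved in Sec.~\ref{sec:bounds}, and Sec.~\ref{sec:discussions} describes what remains open.

\section{Preliminaries}\label{sec:prelims}

\subsection{Functions on the binary cube}

We write $|x|$ for the Hamming weight of $x\in\F^N$. A real function on $\F^N$ is \emph{radial} if it depends only on $|x|$. Inequalities between functions are pointwise. The Fourier transform
\begin{align}
\hat f(y)=2^{-N/2}\sum_x(-1)^{x\cdot y}f(x)
\end{align}
is an involution that commutes with permutations of the coordinates. It interchanges the operators
\begin{align}
(\sJ f)(x)=\sum_{|z|=1}f(x+z),\qquad(\sL f)(x)=(N-2|x|)f(x).
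\end{align}
For $\eta\ge0$ we have
\begin{align}
(e^{\eta\sJ}f)(x)=\sum_zw_\eta(z)f(x+z),\qquad w_\eta(z)=(\cosh\eta)^{N-|z|}(\sinh\eta)^{|z|}.\label{eq:kernel}
\end{align}
Thus $e^{\eta\sJ}$ preserves inequalities, and $e^{\eta\sJ}f\ge f$ when $f\ge0$.

\subsection{Pauli operators and ladder operators}

For $n$ qubits we put $N=2n$. Split $x\in\F^N$ into $n$ pairs, and replace the pairs $00,10,01,11$ by $I,X,Y,Z$ respectively. The tensor product of these matrices is the Pauli operator $\sigma_x$, and $|x|$ is its \emph{effective weight} in the sense of \cite{JGZ16}. We have $\sigma_x\sigma_y=(-1)^{x\cdot y'}\sigma_y\sigma_x$, where $y'$ is $y$ with the two bits of each pair exchanged.

Let $a=|0\>\<1|$, and let $a_S$ be the product of the operators $a$ on the qubits in $S\subseteq\{1,\dots,n\}$. The excitation number $W=\sum_ja_j^\dagger a_j$ has spectral projectors $\Pi_0,\dots,\Pi_n$. The \emph{ladder basis} is
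\begin{align}
\cB_n=\{I,\sqrt2\,a^\dagger,\sqrt2\,a,Z\}^{\otimes n}.
\end{align}
If $E\in\cB_n$ has $n_+$ raising factors, $n_-$ lowering factors and $n_Z$ factors $Z$, its weight and its charge are
\begin{align}
\wt(E)=n_++n_-+2n_Z,\qquad q(E)=n_+-n_-.
\end{align}
Note that $\Pi_vE\Pi_{v'}=0$ unless $v-v'=q(E)$. For radial $f$, let $f(E)$ be the value of $f$ at weight $\wt(E)$. Since $X\otimes X+Y\otimes Y=2a^\dagger\otimes a+2a\otimes a^\dagger$,
\begin{align}
\sum_xf(x)\,\sigma_x\otimes\sigma_x=\sum_{E\in\cB_n}f(E)\,E^\dagger\otimes E.\label{eq:ladder}
\end{align}

We will be concerned with the spaces
\begin{align}
\cE_t=\operatorname{span}\{a_S^\dagger a_T:|S|\le t,\ |T|\le t\}.
\end{align}
Because $Z=I-2a^\dagger a$, the space $\cE_t$ is spanned by the ladder operators with $\max(n_+,n_-)+n_Z\le t$. Equivalently,
\begin{align}
\cE_t=\operatorname{span}\{E\in\cB_n:\wt(E)+|q(E)|\le2t\}.\label{eq:Et}
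\end{align}
We have $W\in\cE_1$, and normal ordering with $aa^\dagger=I-a^\dagger a$ shows that $\cE_t\cE_{t'}\subseteq\cE_{t+t'}$.

\subsection{Amplitude damping codes}

The AD channel of strength $\gamma$ has Kraus operators $K_0=\operatorname{diag}(1,\sqrt{1-\gamma})$ and $K_1=\sqrt\gamma\,a$. On $n$ qubits, let $K_S$ act as $K_1$ on $S$ and as $K_0$ elsewhere. Given an encoding isometry $V:\mathbb C^M\to(\mathbb C^2)^{\otimes n}$ and a decoding channel with Kraus operators $R_i$, the entanglement fidelity is
\begin{align}
F_{\rm e}=M^{-2}\sum_{i,S}|\tr(R_iK_SV)|^2.
\end{align}

\begin{definition}\label{def:code}
An $((n,M))$ code that \emph{corrects $t$ AD errors} is a choice of encoding isometry and decoding channel, for each $\gamma$ in a positive sequence tending to zero, such that $1-F_{\rm e}=o(\gamma^t)$.
\end{definition}

The usual definition asks for a fixed encoding with infidelity $O(\gamma^{t+1})$. Ours is weaker, so our upper bounds apply to the usual notion as well. The next lemma is a form of the familiar leading-order Knill-Laflamme conditions \cite{KL97,LNCY97}.

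\begin{lemma}\label{lem:KL}
If an $((n,M))$ code corrects $t$ AD errors, then there is a projector $P$ of rank $M$ such that $PEP$ is a multiple of $P$ for every $E\in\cE_t$.
\end{lemma}

\begin{proof}
Let $C^\circ$ denote the traceless part of an $M\times M$ matrix $C$. Since $\sum_{i,S}\|R_iK_SV\|_F^2=M$, we have
\begin{align}
1-F_{\rm e}=\frac1M\sum_{i,S}\|(R_iK_SV)^\circ\|_F^2.
\end{align}
Every decoder can be written with $2^nM$ Kraus operators. By compactness, we may therefore assume that $V$ and all $R_i$ converge as $\gamma\to0$. For $|S|\le t$, divide the terms indexed by $S$ by $\gamma^{|S|}$, and use $\gamma^{-|S|/2}K_S\to a_S$. We find that the limits satisfy $(R_ia_SV)^\circ=0$. Hence
$V^\dagger a_S^\dagger a_TV=\sum_i(R_ia_SV)^\dagger(R_ia_TV)$
is a scalar whenever $|S|,|T|\le t$. Take $P=VV^\dagger$.
\end{proof}

The space $\cE_t$ contains every operator supported on $t$ qubits, so $P$ has distance at least $t+1$. As no $((3,2,2))$ code exists \cite{GBP97}, three qubits cannot protect one qubit against one AD error. This answers the three-qubit question raised in \cite{OL21}.

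\section{Quantum weight enumerators for amplitude damping errors}\label{sec:program}

The auxiliary enumerator of \cite{OL21} lists the products $\omega_{xy}=\tr(\sigma_xP)\tr(\sigma_yP)$. In the linear program it becomes an unknown real symmetric matrix, which we encode in the operator
\begin{align}
\Omega=4^{-n}\sum_{x,y}\omega_{xy}\,\sigma_x\otimes\sigma_y.
\end{align}
Let $\sS$ swap the two copies of the $n$ qubits. We define the sesquilinear forms
\begin{align}
A(E,E')=\frac1{M^2}\tr\big[(E^\dagger\otimes E')\Omega\big],\qquad
B(E,E')=\frac1M\tr\big[\sS(E^\dagger\otimes E')\Omega\big],
\end{align}
and write $A(E)=A(E,E)$, $B(E)=B(E,E)$ and $\Delta=B-A$. Summing $A(E)$ or $B(E)$ over a set of Kraus operators gives the enumerators $A_i$ and $B_i$ of \cite{OL21}.

\begin{definition}
The program $\cP(n,M,t)$ is the following feasibility problem.
\begin{align}
\text{Find}\quad&\text{a real symmetric matrix }(\omega_{xy})\notag\\
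\text{subject to}\quad&A(I)=1,\notag\\
&0\le A(E)\le B(E)\quad\text{for every operator }E,\notag\\
&A(E)=B(E)\quad\text{for every }E\in\cE_t.\label{eq:program}
\end{align}
\end{definition}

Each constraint is linear in $\omega$. Together, the inequalities say that $A$ and $\Delta$ are positive semidefinite forms. They include the inequalities $0\le A_i\le B_i$ for every channel, every Kraus decomposition and every partition of the Kraus operators.

\begin{lemma}\label{lem:feasible}
If an $((n,M))$ code corrects $t$ AD errors, then $\cP(n,M,t)$ is feasible.
\end{lemma}

\begin{proof}
Take $\Omega=P\otimes P$ with $P$ from Lemma~\ref{lem:KL}. Then $A(E)=|\tr(EP)|^2/M^2$ and
$\Delta(E)=M^{-1}\|PEP-M^{-1}\tr(EP)P\|_F^2$.
\end{proof}

The equalities in \eqref{eq:program} concern the leading terms of the products $K_S^\dagger K_T$. The $(t,c)$-AD condition in the August 2021 version of \cite{OL21} asks only that $B_i-A_i\le c\gamma^{t+1}$ for the operators $K_S$ themselves. That condition expresses detection rather than correction, and every code of constant excitation number meets it with $c=0$. The span of $|100\>$ and $|010\>$ is an example, so the numerical exclusion of three-qubit $(1,c)$-AD codes reported there cannot hold as stated. This is why we work with $\cE_t$.

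\section{MacWilliams identities and excitation filters}\label{sec:macwilliams}

In this section we fix a feasible point of $\cP(n,M,t)$. For a radial function $f$ and a form $Q$, let
\begin{align}
\<f,Q\>=\sum_xf(x)Q(\sigma_x)=\sum_{E\in\cB_n}f(E)Q(E).
\end{align}
The two sums agree by \eqref{eq:ladder}. The next lemma is the Shor-Laflamme identity with operators inserted on both sides of each error.

\begin{lemma}\label{lem:macwilliams}
For every radial $f$ and all operators $L,R,L',R'$,
\begin{align}
\sum_{E\in\cB_n}f(E)\,B(LER,L'ER')=M\sum_{E\in\cB_n}\hat f(E)\,A(LEL'^\dagger,R^\dagger ER').\label{eq:macwilliams}
\end{align}
\end{lemma}

\begin{proof}
Let $T_f$ be the operator in \eqref{eq:ladder}. From $\sS=2^{-n}\sum_z\sigma_z\otimes\sigma_z$ we get
$\sS(\sigma_x\otimes\sigma_x)=2^{-n}\sum_y(-1)^{x\cdot y'}\sigma_y\otimes\sigma_y$.
Since $\hat f(y')=\hat f(y)$, this gives $\sS T_f=T_{\hat f}$. Therefore
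\begin{align}
\sS(R^\dagger\otimes L')T_f(L^\dagger\otimes R')=(L'\otimes R^\dagger)T_{\hat f}(L^\dagger\otimes R').
\end{align}
Taking the trace against $\Omega/M$ gives \eqref{eq:macwilliams}.
\end{proof}

For a Hermitian operator $p$, put $A_p(E)=A(pEp)$, and define $B_p$ and $\Delta_p$ likewise. These forms are positive semidefinite, and \eqref{eq:macwilliams} gives
\begin{align}
\<f,B_p\>=M\<\hat f,A_p\>.\label{eq:filteredMW}
\end{align}
With $p=I$ and $f$ the indicator of the origin, this reads $1=M2^{-n}\sum_xA(\sigma_x)$. In particular $M\le2^n$.

By \eqref{eq:Et}, ladder operators of charge zero are detected up to weight $2t$. Restricting attention to them costs only a factor of $n+1$, and gives a bound of Delsarte type with $2n+1$ variables.

\begin{proposition}\label{prop:delsarte}
Let $\cP(n,M,t)$ be feasible and let $\Lambda>0$. Let $f$ be radial with $\hat f\ge0$ and $\hat f(0)>0$. Suppose that $f(x)\le0$ for $|x|>2t$ and that $f(x)\le\Lambda\hat f(x)$ for $|x|\le2t$. Then $M\le(n+1)\Lambda$.
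\end{proposition}

\begin{proof}
Put $L=R=\Pi_v$ and $L'=R'=\Pi_{v'}$ in \eqref{eq:macwilliams}, and sum over $v$ and $v'$. This gives
\begin{align}
\sum_{q(E)=0}f(E)B(E)=M\sum_{E\in\cB_n}\hat f(E)\sum_{v,v'}A(\Pi_vE\Pi_{v'})\ge\frac M{n+1}\<\hat f,A\>.
\end{align}
The last step is the Cauchy-Schwarz inequality, since a ladder operator has at most $n+1$ nonzero blocks $\Pi_vE\Pi_{v'}$. On the left, the terms of weight above $2t$ are nonpositive, and the others have $B(E)=A(E)$. So the left side is at most $\Lambda\<\hat f,A\>$. Finally, $\<\hat f,A\>\ge\hat f(0)>0$.
\end{proof}

To treat $M=2$ we cannot afford the factor $n+1$. We instead keep the exact identity \eqref{eq:filteredMW}, and choose $p$ so as to suppress the operators of large charge.

\begin{lemma}[Excitation filter]\label{lem:filter}
Let $u$ be radial with $u\ge0$, $\hat u\ge0$ and $u(0)>0$. Let $r$ be a positive integer with $4r\le t$. Then there is a Hermitian operator $p$ such that $\<u,B_p\>>0$ and
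\begin{align}
\sum_{|x|\le2t-9r}u(x)\Delta_p(\sigma_x)\le(n+1)^3e^{-r^3/(2n^2)}\<u,B_p\>.\label{eq:filter}
\end{align}
\end{lemma}

\begin{proof}
Putting $L=L'=\Pi_v$ and $R=R'=\Pi_{v'}$ in \eqref{eq:macwilliams}, we get two expressions for one matrix:
\begin{align}
\beta_{vv'}=\sum_Eu(E)B(\Pi_vE\Pi_{v'})=M\sum_E\hat u(E)A(\Pi_vE\Pi_v,\Pi_{v'}E\Pi_{v'}).\label{eq:beta}
\end{align}
The first shows that its entries are nonnegative, and the second that it is positive semidefinite. Its largest entry $\beta$ is therefore a diagonal entry $\beta_{v_0v_0}$. By the Cauchy-Schwarz inequality, $0<u(0)\le\<u,B\>\le(n+1)^3\beta$.

Let $p=\sum_vp_v\Pi_v$, where
\begin{align}
p_v=\left(1-\frac{(v-v_0)^2}{n^2}\right)^r\in[0,1].
\end{align}
The operator $\sum_vp_v^2\Pi_vE\Pi_v$ equals $pEp$ if $q(E)=0$, and vanishes otherwise. Hence \eqref{eq:filteredMW} and \eqref{eq:beta} give
\begin{align}
\<u,B_p\>\ge M\sum_{q(E)=0}\hat u(E)A(pEp)=\sum_{v,v'}p_v^2p_{v'}^2\beta_{vv'}\ge\beta>0.\label{eq:survive}
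\end{align}

By \eqref{eq:ladder}, we may evaluate the left side of \eqref{eq:filter} in the ladder basis. Let $\wt(E)\le2t-9r$. If $|q(E)|\le r$, then $E\in\cE_{t-4r}$. Since $p$ is a polynomial of degree $2r$ in $W$, we then have $pEp\in\cE_t$ and $\Delta_p(E)=0$. If $|q(E)|>r$, then in each nonzero block $\Pi_vE\Pi_{v'}$, one of $v,v'$ is farther than $r/2$ from $v_0$. So $p_v^2p_{v'}^2\le e^{-r^3/(2n^2)}$, and
\begin{align}
\Delta_p(E)\le B(pEp)\le(n+1)e^{-r^3/(2n^2)}\sum_{v,v'}B(\Pi_vE\Pi_{v'}).
\end{align}
Multiply by $u(E)$ and sum over $E$. The result follows from $\sum_{v,v'}\beta_{vv'}\le(n+1)^2\beta$ and \eqref{eq:survive}.
\end{proof}

\section{Self-dual test functions}\label{sec:test}

Navon and Samorodnitsky obtained Delsarte certificates from nonnegative functions that grow pointwise under the adjacency operator of the cube \cite{NS09}. The moving-subspace method \cite{OAI26,Sal26} produces such functions from overlaps of projectors. We need a function of this kind that also equals its own Fourier transform. We obtain it from a variant of that method in which the projectors come from the spin group.

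\subsection{Path states}

Let $\ell\ge4$ and $m\ge2$ be even. In this subsection, $\sJ$, $w_\eta$ and the Fourier transform refer to $\F^\ell$. Let $c_1,\dots,c_\ell$ be anticommuting Hermitian unitaries on $\cH=\mathbb C^{2^{\ell/2}}$. Their ordered products $c_x$, for $x\in\F^\ell$, form an orthogonal basis of operators. Let $\chi$ be a Hermitian unitary multiple of $c_1\cdots c_\ell$. It anticommutes with each $c_\nu$.

The operators $\exp(\theta c_\nu c_{\nu'})$, with $\theta$ real and $\nu\ne\nu'$, generate the group $G=\operatorname{Spin}(\ell)$. We use the following standard facts \cite{FH91,Kum10}.
\begin{enumerate}
\item Conjugation by $G$ rotates the $c_\nu$, and so mixes the $c_x$ of each weight by a real orthogonal matrix. The product $c_1\cdots c_\ell$ is a central element of $G$, and $G$ has no nontrivial one-dimensional representation.
\item The weights of $\cH$ are $(\pm\frac12,\dots,\pm\frac12)$, each with multiplicity one.
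\item If $U$ is irreducible with highest weight $\mu$, then the multiplicity of highest weight $\mu'$ in $U\otimes\cH$ is at most the multiplicity of the weight $\mu'-\mu$ in $\cH$. Hence $U\otimes\cH$ is multiplicity-free.
\end{enumerate}

We regard $\cH^{\otimes m}$ as a chain of $m$ sites, and use a superscript $(j)$ for an operator on site $j$. Decompose the chain into irreducible subspaces by adding one site at a time. The resulting subspaces are labelled by sequences of $m$ highest weights. Each of these weights is a nonincreasing list of $\ell/2$ numbers from $\frac12\mathbb Z\cap[-\frac m2,\frac m2]$, and there are at most $\ell^{2m+1}$ such lists. The trivial subspaces in the decomposition thus give an orthonormal basis of the $G$-invariant vectors with at most $\ell^{3m^2}$ elements. We call these elements \emph{path states}.

Let $\psi$ be a path state. By Schur's lemma, its reduced state $\rho_j$ on sites $1,\dots,j$ is maximally mixed on an irreducible subspace $U_j\subseteq U_{j-1}\otimes\cH$. Put $d_j=\dim U_j$, with $d_0=d_m=1$. The reduced state on sites $j+1,\dots,m$ is maximally mixed on a copy of $U_j^*$, so the same description holds with the chain reversed. By the first fact, $\chi^{\otimes j}$ is a scalar on $U_j$ for every $j$. Hence $\psi$ is an eigenvector of every $\chi^{(j)}$.

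For $1\le j\le m$ and a fixed $\eta>0$, define
\begin{align}
f_j^+(x)&=\big\|\tr_{1,\dots,j}\big(c_x^{(j)}|\psi\>\<\psi|\big)\big\|_F^2,&\alpha_j^+&=d_j\sum_zw_\eta(z)f_j^+(z),\\
f_j^-(x)&=\big\|\tr_{j,\dots,m}\big(c_x^{(j)}|\psi\>\<\psi|\big)\big\|_F^2,&\alpha_j^-&=d_{j-1}\sum_zw_\eta(z)f_j^-(z).
\end{align}
Since $f_j^+(0)=1/d_j$ and $f_j^-(0)=1/d_{j-1}$, we have $\alpha_j^\pm\ge1$.

\begin{lemma}\label{lem:path}
The functions $f_j^+$ and $f_j^-$ are Fourier transforms of each other, and $e^{\eta\sJ}f_j^\pm\ge\alpha_j^\pm f_j^\pm$.
\end{lemma}

\begin{proof}
In this proof, every $c_x$ acts on site $j$. The Schmidt decomposition of $\psi$ gives
\begin{align}
f_j^+(x)=\tr(\rho_jc_x\rho_jc_x^\dagger).\label{eq:overlap}
\end{align}
Expand $\rho_j=2^{-\ell/2}\sum_yC_y\otimes c_y^\dagger$, where $C_y=\tr_j(c_y\rho_j)$ and $\|C_y\|_F^2=f_j^-(y)$. Since $\rho_j$ commutes with $\chi^{(j)}$, we have $C_y=0$ for odd $|y|$. For even $|y|$ we have $c_xc_yc_x^\dagger=(-1)^{x\cdot y}c_y$. Substituting into \eqref{eq:overlap} gives $f_j^+(x)=2^{-\ell/2}\sum_y(-1)^{x\cdot y}f_j^-(y)$, which is the first claim.

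Next let $\tilde\rho=\sum_zw_\eta(z)c_z\rho_jc_z^\dagger$. This operator is positive semidefinite and is supported on $U_{j-1}\otimes\cH$. It commutes with $G$ because $w_\eta$ is radial. As $U_{j-1}\otimes\cH$ is multiplicity-free, $\tilde\rho$ is a nonnegative combination of the projectors onto the irreducible summands. The projector onto $U_j$ is $d_j\rho_j$, and its coefficient is $\tr(\rho_j\tilde\rho)=\alpha_j^+/d_j$. Thus $\tilde\rho-\alpha_j^+\rho_j$ is positive semidefinite. Using $c_{x+z}=\pm c_xc_z$, we conclude that
\begin{align}
(e^{\eta\sJ}f_j^+)(x)=\tr(\rho_jc_x\tilde\rho c_x^\dagger)\ge\alpha_j^+f_j^+(x).
\end{align}
Reversing the chain gives the inequality for $f_j^-$.
\end{proof}

To find a path state with large $\alpha_j^\pm$, we use the $m\ell$ anticommuting Hermitian unitaries
\begin{align}
c_{j,\nu}=\chi^{(1)}\cdots\chi^{(j-1)}c_\nu^{(j)}.
\end{align}
For $1\le j<m$, put $h_{j,\nu}=\ii c_{j,\nu}c_{j+1,\nu}$ and $H_j=\sum_\nu h_{j,\nu}$. For fixed $j$, the $h_{j,\nu}$ are commuting Hermitian unitaries. The next estimate is of the type used in reflection positivity \cite{FILS78}.

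\begin{lemma}\label{lem:bond}
For $1\le j<m$, we have $\<\psi|e^{\eta H_j}|\psi\>\le(\alpha_j^+\alpha_{j+1}^-)^{1/2}$.
\end{lemma}

\begin{proof}
We have $e^{\eta H_j}=\sum_zw_\eta(z)\prod_{\nu:z_\nu=1}h_{j,\nu}$. Up to a phase, the product equals $(c_z\chi^{|z|})^{(j)}c_z^{(j+1)}$, and $\chi^{(j)}$ acts on $\psi$ as a sign. Write $\psi=d_j^{-1/2}\sum_ie_i\otimes e_i'$ for the Schmidt decomposition between sites $j$ and $j+1$. By the Cauchy-Schwarz inequality,
\begin{align}
|\<\psi|c_z^{(j)}c_z^{(j+1)}|\psi\>|=\frac1{d_j}\Big|\sum_{i,k}\<e_i|c_z^{(j)}|e_k\>\<e_i'|c_z^{(j+1)}|e_k'\>\Big|\le d_j\sqrt{f_j^+(z)f_{j+1}^-(z)}.
\end{align}
Sum with the weights $w_\eta(z)$, and apply the Cauchy-Schwarz inequality once more.
\end{proof}

\subsection{The Majorana chain}

We now compare the path states with the top eigenvector of $\sum_jH_j$, which the free-fermion method of \cite{LSM61} gives explicitly.

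\begin{proposition}\label{prop:selfdual}
Let $0<\lambda<2/\pi$. For all sufficiently large even $N$, there is a radial function $s\ge0$ on $\F^N$ such that, with $\eta=N^{-1/2}$,
\begin{align}
s(0)>0,\qquad\hat s=s,\qquad e^{\eta\sJ}s\ge e^{\lambda\sqrt N}s.\label{eq:selfdual}
\end{align}
\end{proposition}

\begin{proof}
Let $\Theta$ be the antisymmetric tridiagonal $m\times m$ matrix with $\Theta_{j,j+1}=1$. Its eigenvalues are $2\ii\cos\frac{\pi k}{m+1}$ for $k=1,\dots,m$. Its trace norm therefore satisfies $\|\Theta\|_1/m\to4/\pi$. Fix an even $m$ with $\|\Theta\|_1/m>2\lambda$, and let $\ell$ be the even integer with $N\in\{2\ell,2\ell+2\}$.

Choose a real orthonormal basis $\xi_1,\xi_1',\dots,\xi_{m/2},\xi_{m/2}'$ and numbers $\theta_b>0$ such that $\Theta=\sum_b\theta_b(\xi_b\xi_b'^T-\xi_b'\xi_b^T)$. Put $\Gamma=\sum_b(\xi_b\xi_b'^T-\xi_b'\xi_b^T)$. Then
\begin{align}
2\sum_{j=1}^{m-1}\Gamma_{j,j+1}=\tr(\Theta^T\Gamma)=\|\Theta\|_1.\label{eq:energy}
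\end{align}
For $\xi\in\mathbb R^m$, let $c_\nu(\xi)=\sum_j\xi(j)c_{j,\nu}$. The $m\ell/2$ operators $\ii c_\nu(\xi_b)c_\nu(\xi_b')$ are independent commuting Hermitian unitaries on a space of dimension $2^{m\ell/2}$. Let $\phi$ be their joint unit eigenvector with all eigenvalues $+1$. It spans the top eigenspace of their sum. That sum commutes with $G$, because $G$ only rotates the index $\nu$. Hence $\phi$ is $G$-invariant, and some path state $\psi$ has $|\<\psi|\phi\>|^2\ge\ell^{-3m^2}$.

The projector $|\phi\>\<\phi|$ is a product over $\nu$ of even polynomials in $c_{1,\nu},\dots,c_{m,\nu}$, and the normalized trace of such a product factorizes. So in the state $\phi$, the observables $h_{j,1},\dots,h_{j,\ell}$ are independent signs. Expanding $c_{j,\nu}$ and $c_{j+1,\nu}$ in the basis $\xi_b,\xi_b'$ shows that each has mean $\Gamma_{j,j+1}$. By Hoeffding's lemma,
\begin{align}
\<\phi|e^{-\eta H_j}|\phi\>\le\exp\big(-\eta\ell\,\Gamma_{j,j+1}+\eta^2\ell/2\big).
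\end{align}
The Cauchy-Schwarz inequality gives $|\<\psi|\phi\>|^2\le\<\psi|e^{\eta H_j}|\psi\>\<\phi|e^{-\eta H_j}|\phi\>$. Together with Lemma~\ref{lem:bond} and $\eta^2\ell\le1$, this yields
\begin{align}
\alpha_j^+\alpha_{j+1}^-\ge e^{-1}\ell^{-6m^2}\exp(2\eta\ell\,\Gamma_{j,j+1}).
\end{align}
Multiply over $j=1,\dots,m-1$, and use \eqref{eq:energy} and $\alpha_1^-,\alpha_m^+\ge1$. We find a site $j$ with
\begin{align}
\alpha_j^-\alpha_j^+\ge e^{-1}\ell^{-6m^2}\exp\big(\eta\ell\|\Theta\|_1/m\big)\ge e^{\lambda\sqrt N}.
\end{align}
The last inequality holds for large $N$, because $m$ is fixed and $\eta\ell=\sqrt N/2-o(1)$.

If $N=2\ell$, let $s_0=f_j^-\otimes f_j^+$. If $N=2\ell+2$, tensor this also with two copies of the self-dual function $(1,\sqrt2-1)$ on $\F$. By Lemma~\ref{lem:path} and \eqref{eq:kernel}, we have $e^{\eta\sJ}s_0\ge\alpha_j^-\alpha_j^+s_0$, and $\hat s_0$ is $s_0$ with its coordinates permuted. The average $s$ of $s_0$ over all coordinate permutations satisfies \eqref{eq:selfdual}.
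\end{proof}

A small exponential tilt turns $s$ into the test functions that we need.

\begin{lemma}\label{lem:test}
Let $\tau_*<\tau<1/2$. There is a constant $C$ such that, for all sufficiently large even $N$, there are nonnegative radial functions $s,u,g$ on $\F^N$ with $s(0)>0$ and
\begin{align}
&\hat s=s\le u,\qquad0\le\hat u\le e^{C\sqrt N}s,\label{eq:compare}\\
&\tfrac12g(x)+\hat g(x)\le\begin{cases}e^{C\sqrt N}u(x),&|x|<\tau N,\\-u(x),&|x|\ge\tau N.\end{cases}\label{eq:sign}
\end{align}
\end{lemma}

\begin{proof}
Put $\lambda_1=1-2\tau$. Choose $\lambda$ with $\lambda_1<\lambda<2/\pi$, and an integer $k>2$ with $k\lambda_1<(k-2)\lambda$. Take $s$ and $\eta$ from Proposition~\ref{prop:selfdual}. Let $\zeta=k\eta$ and $\eta_1=e^{2\zeta}\eta$, and define
\begin{align}
u=e^{\zeta\sJ}s,\qquad g=\big(e^{\eta_1\sJ}-e^{\lambda\sqrt N}\big)\hat u.
\end{align}
Since $\hat u=e^{\zeta\sL}s$, \eqref{eq:compare} holds for any $C\ge k$.

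The matrix $\sJ'=e^{-\zeta\sL}\sJ e^{\zeta\sL}$ has entries $e^{\pm2\zeta}$ on the edges of the cube and zeros elsewhere. For large $N$ we thus have $\eta\sJ\le\eta_1\sJ'\le2\eta\sJ$ entrywise. As $e^{\eta_1\sJ}\hat u=e^{\zeta\sL}e^{\eta_1\sJ'}s$, it follows that
\begin{align}
e^{\zeta\sL}e^{\eta\sJ}s\le e^{\eta_1\sJ}\hat u\le e^{\zeta\sL}e^{2\eta\sJ}s.
\end{align}
The left inequality and \eqref{eq:selfdual} show that $g\ge0$. Applying \eqref{eq:selfdual} $k-2$ times gives $u\ge e^{(k-2)\lambda\sqrt N}e^{2\eta\sJ}s$. With the right inequality and the definition of $g$, we get
\begin{align}
g\le e^{\zeta\sL-(k-2)\lambda\sqrt N}u,\qquad\hat g=\big(e^{\eta_1\sL}-e^{\lambda\sqrt N}\big)u.
\end{align}
If $|x|\ge\tau N$, then $N-2|x|\le\lambda_1N$. In that case $g(x)\le u(x)$ by the choice of $k$, and $\hat g(x)\le-2u(x)$ for large $N$ because $\eta_1/\eta\to1$. For every $x$ we have $g(x)\le e^{k\sqrt N}u(x)$ and $\hat g(x)\le e^{2\sqrt N}u(x)$. Hence \eqref{eq:sign} holds with $C=k+1$.
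\end{proof}

\section{Linear programming bounds for amplitude damping codes}\label{sec:bounds}

\subsection{Infeasibility above the threshold}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ there is an $n_0$ with the following property. If $n\ge n_0$, $M\ge2$ and $\cP(n,M,t)$ is feasible, then
\begin{align}
t\le\left(\frac12-\frac1\pi\right)(n-\log_2M)+\epsilon n.
\end{align}
In particular, this bound holds for every $((n,M))$ code with $n\ge n_0$ and $M\ge2$ that corrects $t$ AD errors.
\end{theorem}

\begin{proof}
All thresholds on $n$ and all implied constants below are independent of $M$ and $t$.

\emph{Step 1: if $\tau_*<\tau'<1/2$ and $n$ is large, then $t<\tau'n$.}
Suppose that $t\ge\tau'n$. Fix $\tau\in(\tau_*,\tau')$ and put $r=\lfloor(\tau'-\tau)n/5\rfloor$, so that $4r\le t$ and $2t-9r\ge\tau N$. Take $s,u,g$ from Lemma~\ref{lem:test}, and then take the filter $p$ that Lemma~\ref{lem:filter} gives for $u$ and $r$.

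Apply \eqref{eq:filteredMW} to $g$ and to $\hat g$. Since $M\ge2$, we obtain
\begin{align}
\<\tfrac12g+\hat g,\Delta_p\>\ge\<\tfrac1Mg+\hat g,\Delta_p\>=\left(M-\frac1M\right)\<g,A_p\>\ge0.
\end{align}
By \eqref{eq:sign} and \eqref{eq:filter}, it follows that
\begin{align}
\<u,\Delta_p\>\le\big(1+e^{C\sqrt N}\big)\sum_{|x|<\tau N}u(x)\Delta_p(\sigma_x)\le e^{-c_0n}\<u,B_p\>\label{eq:small}
\end{align}
for some constant $c_0>0$ and all large $n$. On the other hand, \eqref{eq:filteredMW} and \eqref{eq:compare} give
\begin{align}
\<u,\Delta_p\>\ge\<s,\Delta_p\>=(M-1)\<s,A_p\>\ge(M-1)e^{-C\sqrt N}\<\hat u,A_p\>\ge\tfrac12e^{-C\sqrt N}\<u,B_p\>.
\end{align}
As $\<u,B_p\>>0$, this contradicts \eqref{eq:small} for large $n$.

\emph{Step 2: the dependence on $M$.}
We may assume that $\epsilon<1/2$. Since $M\le2^n$, we may also assume that $t>\epsilon n$. Now put $\tau=\tau_*+\epsilon/2$, $n_1=\lfloor t/\tau\rfloor$ and $N_1=2n_1$. Then $n_1\le n$ by Step~1, and $N_1\to\infty$ with $n$. Fix $\lambda$ with $1-2\tau<\lambda<2/\pi$. Take $s$ on $\F^{N_1}$ from Proposition~\ref{prop:selfdual}, with $\eta=N_1^{-1/2}$, and let
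\begin{align}
f_1=\big(e^{\eta\sL}-e^{(1-2\tau)\sqrt{N_1}}\big)s.
\end{align}
This function is nonpositive for $|x|\ge\tau N_1$, and hence for $|x|>2t$. By \eqref{eq:selfdual}, we have $\hat f_1\ge s$ for large $N_1$. Therefore $f_1\le e^{\sqrt{N_1}}s\le e^{\sqrt N}\hat f_1$.

Extend $f_1$ by zero from $\F^{N_1}\times\{0\}$ to a function $f$ on $\F^N$. Then $\hat f(x,y)=2^{-(n-n_1)}\hat f_1(x)$, so $f\le2^{n-n_1}e^{\sqrt N}\hat f$. Averaging $f$ over coordinate permutations preserves all of these inequalities. Proposition~\ref{prop:delsarte} now gives
\begin{align}
M\le(n+1)e^{\sqrt N}2^{n-n_1}.
\end{align}
Thus $t\le\tau(n-\log_2M)+O(\sqrt n)$, which implies the stated bound for large $n$. The statement about codes follows from Lemma~\ref{lem:feasible}.
\end{proof}

\subsection{Feasibility below the threshold}

We next show that the constant cannot be lowered within the program. The tool is a mass concentration principle. Its proof is Salmon's half-disk argument \cite[Sec.~3]{Sal26}, which adapts a Euclidean argument from \cite{OAI26}. We give it in full because we apply it to functions that are not Fourier eigenfunctions. For a function $f$, we write $\|f\|_1=\sum_x|f(x)|$.

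\begin{lemma}\label{lem:mass}
For $0<\tau<\tau_*$ there are $C,c>0$ such that, for all $N$ and every radial $f$ on $\F^N$,
\begin{align}
\sum_{|x|\le\tau N}|f(x)|\le Ce^{-cN}\max\big(\|f\|_1,\|\hat f\|_1\big).
\end{align}
\end{lemma}

\begin{proof}
Let $D=\{z:|z|\le1,\ \re z\ge0\}$. With the principal branch of the arctangent, put
\begin{align}
\vartheta(z)=\frac\pi2-2\arctan z,\qquad\kappa(z)=\frac12-\frac{\vartheta(z)}{\pi\sin\vartheta(z)}=\frac12-\frac{\vartheta(z)}\pi\,\frac{1+z^2}{1-z^2}.
\end{align}
The function $\kappa$ is holomorphic near $D\setminus\{\pm\ii\}$ and continuous on $D$, with $\kappa(0)=0$ and $\kappa(\pm\ii)=1/2$. On the open circular arc, $\vartheta=\ii y$ for a real $y$. There $\kappa=\frac12-\frac y{\pi\sinh y}$ is real and at least $\tau_*$. On the open diameter we have $\re\vartheta=\pi/2$, so $\re\kappa(\ii y)=y^2/(1+y^2)$.

Let $\Phi(z)=\int_z^1\kappa(z')\,dz'/z'$, which is continuous on $D$ and holomorphic inside. Integrating along the arc shows that $\re\Phi=0$ on the arc. Integrating along a radius then gives
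\begin{align}
\re\Phi(\varrho e^{\ii\theta})=\int_\varrho^1\re\kappa(ye^{\ii\theta})\frac{dy}y,\qquad\text{and in particular}\qquad\re\Phi(\ii y)=\frac12\ln\frac2{1+y^2}.\label{eq:Phi}
\end{align}

Scale $f$ so that $\|f\|_1,\|\hat f\|_1\le1$, and consider the polynomial
\begin{align}
F(z)=\sum_xf(x)z^{|x|}=2^{-N/2}\sum_x\hat f(x)(1+z)^{N-|x|}(1-z)^{|x|}.
\end{align}
The first expression gives $|F|\le1$ on the unit circle. The second gives $|F(\ii y)|\le((1+y^2)/2)^{N/2}$. Hence $|F(\pm z)e^{N\Phi(z)}|\le1$ on the boundary of $D$, and so on all of $D$ by the maximum principle.

Fix $\tau'\in(\tau,\tau_*)$. By continuity, there is a $\varrho\in(0,1)$ with $\re\kappa\ge\tau'$ on $D\cap\{|z|\ge\varrho\}$. By \eqref{eq:Phi}, $|F|\le\varrho^{\tau'N}$ on the whole circle $|z|=\varrho$. Since $f$ is radial, Cauchy's estimate gives $\sum_{|x|=i}|f(x)|\le\varrho^{\tau'N-i}$. The sum of these bounds over $i\le\tau N$ is at most $\varrho^{(\tau'-\tau)N}/(1-\varrho)$.
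\end{proof}

\begin{theorem}\label{thm:lower}
For $0<\tau<\frac12-\frac1\pi$ there are $c>0$ and $n_0$ such that $\cP(n,M,t)$ is feasible whenever $n\ge n_0$, $t\le\tau n$ and $2\le M\le2^{cn}$. The feasible point can be chosen so that $\Delta$ vanishes on the span of all $\sigma_x$ with $|x|\le2t$, and so that every operator $E$ satisfies
\begin{align}
4^{-n}|\tr E|^2\le A(E)\le B(E)\le2^{-n}\tr(E^\dagger E).\label{eq:extra}
\end{align}
\end{theorem}

\begin{proof}
Take $C$ and $c$ from Lemma~\ref{lem:mass}. We first find a nonzero function $\delta\ge0$, supported on $|x|>2t$, with $\delta+M\hat\delta\ge0$. If there is none, then Ville's theorem of the alternative gives a function $g\ge0$ such that $f=g+M\hat g$ is negative for all $|x|>2t$. By averaging, we may take $g$ to be radial. Let $\mu=\sum_{|x|\le2t}|f(x)|$. Then
\begin{align}
\mu-\sum_{|x|>2t}|f(x)|\ge\sum_xf(x)=\|g\|_1+M2^{n}g(0)\ge\|g\|_1.
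\end{align}
It follows that $\mu>0$, $\|f\|_1\le2\mu$ and $\|g\|_1\le\mu$. As $\hat f=f/M+(M-1/M)g$, we also have $\|\hat f\|_1\le2M\mu$. Lemma~\ref{lem:mass} then gives $1\le2MCe^{-2cn}$, which is false for $M\le2^{cn}$ and large $n$. So $\delta$ exists, and we may take it to be radial.

Define
\begin{align}
f_A=\frac{\delta+M\hat\delta}{M^2-1}\ge0,\qquad f_B=M\hat f_A=f_A+\delta.
\end{align}
Since $\delta(0)=0$ and $\hat\delta(0)>0$, we can scale $\delta$ so that $f_A(0)=f_B(0)=1$. Because $f_A\ge0$, we then have $f_B\le f_B(0)=1$. Let $\omega$ be diagonal with $\omega_{xx}=M^2f_A(x)$. For $E=\sum_xe_x\sigma_x$, the orthogonality and commutation relations of the Pauli operators give
\begin{align}
A(E)=\sum_x|e_x|^2f_A(x),\qquad B(E)=\sum_x|e_x|^2f_B(x).
\end{align}
These formulas imply \eqref{eq:extra}, and they show that $\Delta(E)=0$ if $e_x=0$ for all $|x|>2t$. By \eqref{eq:Et}, this includes every $E\in\cE_t$.
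\end{proof}

This point also meets the other constraints used in \cite{OL21}. By \eqref{eq:extra}, the sum of $B$ over the Kraus operators of any channel is at most one. For the AD channel, \eqref{eq:extra} gives $A_0\ge(1-\gamma)^n$ and $B_i\le\binom ni(\gamma/2)^i$, and the latter implies both upper bounds on $B_i$ imposed there. Moreover, the coefficient of $\sigma_x$ in $K_S$ and in $K_S^\dagger K_T$ is $O(\gamma^{|x|/2})$. So for fixed $n$, the value of $\Delta$ on all of these operators is $O(\gamma^{2t+1})$. As $\omega$ does not depend on $\gamma$, combining the constraints for many values of $\gamma$ does not exclude it.

Theorems~\ref{thm:upper} and \ref{thm:lower} together give the threshold.

\begin{corollary}
Let $M=M(n)\ge2$ satisfy $\log M=o(n)$. Then the largest $t$ for which $\cP(n,M,t)$ is feasible is $(\frac12-\frac1\pi+o(1))\,n$.
\end{corollary}

\section{Discussions}\label{sec:discussions}

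We have shown that a code on $n$ qubits of dimension at least two corrects at most $(\frac12-\frac1\pi+o(1))n$ AD errors, and that the $A$-type and $B$-type enumerator constraints allow no smaller constant. Since codes of relative distance $0.189$ exist, protecting one qubit against $t$ AD errors takes more physical qubits than protecting it against $t$ erasures, by a constant factor for large $t$.

The best fraction that codes attain remains unknown. A random $[[n,1]]$ stabilizer code fails to detect a given Pauli operator with probability at most $2^{1-n}$. If $\sum_{i\le2t}\binom{2n}i<2^{n-1}$, some such code detects every Pauli operator of effective weight at most $2t$, and hence corrects $t$ AD errors \cite{JGZ16}. The optimal fraction therefore lies asymptotically between $0.110$ and $0.1817$.

Our results are asymptotic, and we have not tried to make $n_0$ small. Proposition~\ref{prop:delsarte} applies at every length. We do not claim that the straight line in \eqref{eq:main} is the optimum of the program at positive rates. Finally, we have not shown that the operator $\Omega$ in Theorem~\ref{thm:lower} can be chosen positive semidefinite, which is the condition behind the shadow inequalities \cite{Rai99}. Whether these inequalities, or the stronger semidefinite constraints of \cite{ANH24}, lower the threshold is an open question.

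\end{document}
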